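# Sharp support recovery for sparse plus unstructured covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a covariance matrix that is the sum of a sparse matrix and a full-rank matrix with uniformly random eigenvectors, with dimension proportional to the sample size. We determine how weak the sparse entries can be and still be located from Gaussian data. The exact recovery boundary and the exponent of the optimal Hamming risk depend on one information constant, which is given in closed form. Thresholding a weighted sum of powers of the sample covariance matrix reaches the boundary without knowledge of the population spectrum. Entrywise thresholding, and its weighted combinations with linear shrinkage, can miss the boundary by an arbitrarily large factor.

*Keywords:* Thresholding, Shrinkage, Support recovery, Fisher information, Marchenko–Pastur law.
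*2010 MSC:* 62H12, 62C20, 60B20

## 1. Introduction

Large covariance matrices are usually regularized either through their entries or through their eigenvalues.

Entrywise methods rely on sparsity. Bickel and Levina [2] and Rothman et al. [15] threshold the sample covariances, and Cai and Liu [4] adapt the threshold to each entry. The last two papers show that, when the covariance matrix is itself sparse, its support can be recovered once the nonzero entries exceed a multiple of $\sqrt{\log p/n}$. Fan et al. [7] and Shah et al. [17] allow an additional low-rank component and suppress it by modifying the spectrum.

Eigenvalue methods need no sparsity. Linear shrinkage is due to Ledoit and Wolf [11], and nonlinear shrinkage rests on the eigenvector calculations of Ledoit and Péché [10]. Their natural test case is $UDU^\top$ with $U$ a random orthogonal matrix.

Yang, Liu and Pan [22] ask what to do when the covariance matrix is the sum of a sparse matrix and an unstructured one. They average a thresholding estimator and a linear shrinkage estimator, and their simulations take $UDU^\top$ as the unstructured part. The first step of their algorithm locates the sparse entries by thresholding. This suggests a question. How weak can those entries be and still be found, and is thresholding the right way to find them? The entries of $UDU^\top$ are of the same order as the sampling noise, and the matrix has full rank, so it cannot be projected out. On the other hand, its entries are dependent, and entrywise rules ignore that dependence.

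The main contribution of this article is a sharp answer for Gaussian data. We compute the Fisher information for one sparse entry when $U$ is unobserved, and we show that an entry of an explicit spectral transform of the sample covariance matrix carries all of it. This yields the exact recovery boundary and the Hamming exponent, with lower bounds that hold for all estimators. The difficulty is that the other sparse entries destroy rotational invariance, so symmetry no longer determines the score. We overcome this by integrating by parts along rotations that nearly commute with the sample covariance matrix.

The closest work concerns a rotationally invariant matrix observed through entrywise noise. He et al. [8] alternate spectral and entrywise denoising and analyze the iteration under a Gaussian equivalence conjecture. Yun and Dudeja [23] compute the mean squared error of three such steps and optimize within that class. These results concern average squared error, whereas support recovery requires moderate deviations and a likelihood expansion. The shape of our phase diagram is familiar from regression and the Gaussian sequence model (Ji and Jin [9], Butucea et al. [3]). To our knowledge, the information constant and the reduction of the present model to that diagram are new.

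Section 2 describes the method, Section 3 states the theoretical results, and Section 4 compares efficiencies. The proofs are in the Appendix.

## 2. Methodology

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$, $[P,Q]=PQ-QP$ and $\operatorname{tr}_p=p^{-1}\operatorname{tr}$. The model is
$$\Sigma=A+B,\qquad B=UDU^\top. \tag{1}$$
Here $D$ is a positive diagonal matrix, $U$ is Haar orthogonal and unobserved, and $A=(a_{ij})$ is symmetric with zero diagonal. Given $U$, the data $X=(X_1,\dots,X_n)$ are i.i.d. $N_p(0,\Sigma)$. Let $S=(s_{ij})=n^{-1}\sum_lX_lX_l^\top$. The symbols $P_A$ and $E_A$ include the average over $U$. The target is
$$\mathcal T=\{(i,j):i<j,\ a_{ij}\ne0\}.$$
Put $N=p(p-1)/2$ and $\delta_p=\sqrt{2\log N/p}$.

### 2.1. The efficient spectral transform

Suppose that $p/n\to\gamma\in(0,\infty)$ and that the spectral distribution of $D$ tends to $H$, as in Condition (C1) below. Let $\mu$ and $\sigma_H^2$ be the mean and variance of $H$. For $A=0$, the spectral distribution of $S$ tends to a compactly supported law $F$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ solves the Marchenko–Pastur equation
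$$m=\int\frac{dH(t)}{t(1-\gamma-\gamma zm)-z}. \tag{2}$$
The function $m$ extends continuously from the upper half-plane to $(0,\infty)$, with boundary values $m_1(x)+\mathrm i\,m_2(x)$. The law $F$ has density $m_2/\pi$ there and mass $(1-1/\gamma)_+$ at zero [18].

**Proposition 1.** *There is a bounded function $\psi$, unique $F$-almost everywhere, such that*
$$\int\frac{\psi(x)}{x-z}\,dF(x)=\gamma z\,m(z)^3-(1-\gamma)m(z)^2. \tag{3}$$
*For $F$-almost every $x>0$,*
$$\psi(x)=\gamma x\{3m_1(x)^2-m_2(x)^2\}-2(1-\gamma)m_1(x). \tag{4}$$
*Moreover $\int\psi\,dF=0$, which determines $\psi(0)$ when $\gamma>1$.*

The information constant of the model is
$$\mathcal I=\int\psi^2\,dF. \tag{5}$$

### 2.2. Estimation of the transform

Let $M_k=\int x^kdF$, $M(t)=\sum_{k\ge0}M_kt^k$ and $\alpha_k=\int x^k\psi\,dF$. Expanding (3) at infinity gives
$$\sum_{k\ge1}\alpha_kt^{k-1}=\gamma M(t)^3+(1-\gamma)M(t)^2. \tag{6}$$
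Let $\psi_d$ be the projection of $\psi$ in $L^2(F)$ onto polynomials of degree at most $d$. The matrix $\Gamma=(M_{k+l}-M_kM_l)_{1\le k,l\le d}$ is positive definite because $F$ has infinite support. With $\alpha=(\alpha_1,\dots,\alpha_d)^\top$ and $c=\Gamma^{-1}\alpha$,
$$\psi_d(x)=\sum_{k=1}^dc_k(x^k-M_k),\qquad \mathcal I_d:=\int\psi_d^2\,dF=\alpha^\top\Gamma^{-1}\alpha.$$
Polynomials are dense in $L^2(F)$, so
$$\frac1{\sigma_H^2+\gamma\mu^2}=\mathcal I_1\le\mathcal I_2\le\cdots,\qquad \mathcal I_d\to\mathcal I.$$
These quantities involve only moments of $F$, so $H$ need not be estimated.

### 2.3. Implementable algorithm

Fix a degree $d$ and a level $\lambda>0$.

**Algorithm**

1. Compute $\hat M_k=\operatorname{tr}_pS^k$ for $k\le2d$.
2. Form $\hat\alpha$ and $\hat\Gamma$ by using $\hat M_k$ and $p/n$ in place of $M_k$ and $\gamma$. Put $\hat c=\hat\Gamma^{-1}\hat\alpha$ and $\hat{\mathcal I}_d=\hat\alpha^\top\hat c$.
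3. For $i<j$, put $\hat a_{ij}=\hat{\mathcal I}_d^{-1}\sum_{k=1}^d\hat c_k(S^k)_{ij}$.
4. Return $\widehat{\mathcal T}_d(\lambda)=\{(i,j):|\hat a_{ij}|>\lambda\delta_p\hat{\mathcal I}_d^{-1/2}\}$.

For $d=1$ we have $\hat a_{ij}=s_{ij}$, and the algorithm is ordinary thresholding.

**Remark 1.** *The method mirrors an idea of Perry et al. [14] and Montanari et al. [13]. They apply an entrywise score function before a spectral method, and we apply a spectral score function before an entrywise method. Fitting a spectral polynomial through moment equations appears in Semerjian [16]. Formally setting $\gamma=0$ in (4) and (5) gives Voiculescu's conjugate variable and free Fisher information [21].*

## 3. Theoretical Properties

Write $\|Y\|_q=(E|Y|^q)^{1/q}$ for a scalar random variable. All limits are taken as $p\to\infty$ with $d$ fixed. Let $\eta_p\to0$ be a deterministic sequence.

**Conditions**

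(C1) $p/n\to\gamma\in(0,\infty)$. The diagonal entries of $D$ are deterministic and lie in $[1/\kappa,\kappa]$, and their empirical distribution converges weakly to $H$.

(C2) $A$ is deterministic and $\|A\|\le\eta_p$.

(C3) $\max_i\sum_ja_{ij}^2\le\eta_p\delta_p$.

(C4) For fixed $r>0$ and $0<\beta<1$, we have $a_{ij}=\sqrt r\,\delta_p\,\omega_{ij}b_{ij}$ for $i<j$. The $\omega_{ij}$ are uniform signs and the $b_{ij}$ are Bernoulli$(N^{-\beta})$. They are mutually independent and independent of $U$.

**Remark 2.** *If each row of $A$ has at most $k$ nonzero entries, all of size $O(\delta_p)$, then (C2) and (C3) hold when $k\sqrt{\log p/n}\to0$. This is the usual consistency condition for thresholding. Condition (C4) is an alternative to (C2)–(C3) and allows denser rows. Under (C4), $\Sigma$ fails to be positive definite with probability smaller than every power of $p$, and the data may be defined arbitrarily on that event. The results concern weak entries, Gaussian data and Haar eigenvectors. They do not cover sparse parts with entries of order one.*

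The first theorem identifies the likelihood in the direction of one entry. For $i\ne j$, put $\Delta=e_ie_j^\top+e_je_i^\top$ and
$$\Lambda(\theta)=\log\frac{dP_{A+\theta\Delta}}{dP_A}(X),\qquad \ell=\Lambda'(0),\qquad Y_d=\psi_d(S)_{ij}-E_A\psi_d(S)_{ij}.$$
The likelihood ratio is that of $X$ alone, with $U$ integrated out.

**Theorem 1.** *Under (C1) and (C2), the following hold uniformly in $A$ and $i\ne j$.*

1. *Uniformly in $2\le q\le2\log p$,*
$$\|\ell-pY_d\|_q\le\{\sqrt{\mathcal I-\mathcal I_d}+o(1)\}\sqrt{qp}.$$
*The Fisher information for $a_{ij}$ is $E_A\ell^2=p\{\mathcal I+o(1)\}$.*
2. *Given $L,K,\varepsilon>0$, there is $d_0$ such that for each $d\ge d_0$, all large $p$ and all $|\theta|\le L\delta_p$,*
$$P_A\Big(\big|\Lambda(\theta)-p\theta Y_d+\tfrac12p\,\mathcal I_d\theta^2\big|>\varepsilon\log N\Big)\le N^{-K}.$$

Thus, even when $D$ and all other entries of $A$ are known, $a_{ij}$ is in effect observed with Gaussian noise of variance $1/(p\mathcal I)$. The next theorem shows that the algorithm approaches this noise level without that knowledge.

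**Theorem 2.** *Assume (C1)–(C3), and fix $d\ge1$ and $\varepsilon>0$. If $s=|\mathcal T|\ge1$ and*
$$\min_{(i,j)\in\mathcal T}|a_{ij}|\ge\Big(1+\sqrt{\frac{\log s}{\log N}}+2\varepsilon\Big)\sqrt{\frac{2\log N}{p\,\mathcal I_d}},$$
*then $P_A(\widehat{\mathcal T}_d(1+\varepsilon)=\mathcal T)\to1$.*

For the matching lower bounds, define
$$\Phi(u)=1-\beta-\frac{(u-\beta)_+^2}{4u},\qquad \lambda(u)=\sqrt{1-\Phi(u)},\qquad u^*=(1+\sqrt{1-\beta})^2.$$
The function $\Phi$ is continuous and nonincreasing, and $u^*$ is its only zero.

**Theorem 3.** *Assume (C1) and (C4). The lower bounds below cover all estimators, including those that know $D$, $r$ and $\beta$.*

1. *If $r\mathcal I>u^*$, then $P(\widehat{\mathcal T}_d(1+\varepsilon)=\mathcal T)\to1$ for all large $d$ and small $\varepsilon>0$. If $r\mathcal I<u^*$, then $\sup_{\widehat{\mathcal T}}P(\widehat{\mathcal T}=\mathcal T)\to0$.*
2. *The optimal Hamming risk is*
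$$\inf_{\widehat{\mathcal T}}E|\widehat{\mathcal T}\triangle\mathcal T|=N^{\Phi(r\mathcal I)+o(1)}.$$
*The risk of $\widehat{\mathcal T}_d(\lambda(r\mathcal I_d))$ is at most $N^{\Phi(r\mathcal I_d)+o(1)}$.*

Call a rule *entrywise* if it selects the pairs with $|s_{ij}|>\hat t\,\hat w_{ij}$, where $\hat t$ is any random threshold and $\max_{ij}|\hat w_{ij}-1|\to0$ in probability. Since $\max_i|s_{ii}-\mu|\to0$ in probability (see (7) below), this includes thresholding the sample correlations.

It also includes thresholding the weighted correlation estimator of [22]. For any data-dependent weights $\rho,\tau\in[0,1]$, that estimator applies to each sample correlation the map
$$x\mapsto\rho\operatorname{sign}(x)(|x|-\lambda)_++(1-\rho)\tau x,$$
which is odd, continuous and nondecreasing.

**Corollary 1.** *Assume (C1), (C4) and $r\mathcal I_1<u^*$. For every $\varepsilon>0$, every entrywise rule makes at least $N^{\Phi(r\mathcal I_1)-\varepsilon}$ errors with probability tending to one.*

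For $u^*/\mathcal I<r<u^*/\mathcal I_1$, therefore, the algorithm with large $d$ recovers $\mathcal T$ exactly, while every entrywise rule makes polynomially many errors.

## 4. Efficiency comparisons

The ratio $\mathcal I/\mathcal I_1$ measures the loss of entrywise rules in squared signal strength.

**Proposition 2.**

1. *We have $\mathcal I_1\le\mathcal I\le\gamma^{-1}(\int t^{-1}dH)^2$. Both are equalities when $H$ is a point mass.*
2. *If $H$ has at least two atoms, then $\mathcal I>\mathcal I_1$ for every $\gamma$.*
3. *If $H$ has masses $w_k$ at finitely many points $t_k$, then $\gamma\mathcal I=\sum_kw_k^2/t_k^2+O(\sqrt\gamma)$ as $\gamma\to0$. With at least two atoms, $\mathcal I/\mathcal I_1\to\infty$.*

As an illustration, take the spectrum used in [22], with masses $0.2,0.4,0.4$ at $1,3,10$. With $\gamma=p/n$, the two effective noise variances are
$$\frac1{p\mathcal I_1}=\frac{14.64}p+\frac{29.16}n,\qquad \frac1{p\mathcal I}=\frac{16.84\ldots+O(\sqrt\gamma)}n\quad(\gamma\to0).$$
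Entrywise rules have a noise floor of $14.64/p$ that further samples do not reduce. The efficient rule has no such floor.

Low degrees already help. At $\gamma=0.3$, one of the ratios used in [22], we have $(M_1,\dots,M_4)\approx(5.4,\,52.548,\,638.04,\,8559.59)$ and $(\alpha_1,\alpha_2)=(1,\,12.42)$. Hence $\mathcal I_1\approx0.0428$ and $\mathcal I_2\approx0.0600$, so using $S^2$ as well as $S$ raises the information by 40%.

## Appendix

Condition (C1) is in force throughout. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-K})$ for every $K$. By Markov's inequality, $\|Y\|_{\log p}=o(b_p)$ implies $Y=o(b_p)$ w.o.p. Unless stated otherwise, $2\le q\le K\log p$ for an arbitrary fixed $K$. Write $Y^\circ=Y-E_AY$.

Realize $S=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}$, where $Z$ is $p\times n$ with i.i.d. $N(0,1/n)$ entries. We may take $U\in SO(p)$, since this does not change the law of $B$. Put
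$$\Omega=\Sigma^{-1},\qquad G=\Omega S\Omega-\Omega.$$
Given $U$, the log-likelihood is $\mathcal L=-\frac n2(\log\det\Sigma+\operatorname{tr}\Omega S)$, with differential $\frac n2\langle G,d\Sigma\rangle$. Also $E_AG=0$.

A *matrix polynomial* $R$ is a fixed real noncommutative polynomial in $A,B,\Omega,S$. Its value at $A=0$, with the same $(U,Z)$, is denoted by $R^{(0)}$. By asymptotic freeness [6], the limit $\varphi(R)=\lim E\operatorname{tr}_pR^{(0)}$ exists. Set
$$|R|_\varphi^2=\varphi(RR^\top),\qquad v(R)=|R|_\varphi^2-\varphi(R)^2.$$

The law of $(U,Z)$ satisfies a logarithmic Sobolev inequality with constant $C/p$ in the Frobenius metric [12, Chapter 5]. By Aida and Stroock [1], for locally Lipschitz $f$,
$$\|f-Ef\|_q\le C\sqrt{q/p}\;\big\||\nabla f|\big\|_q. \tag{7}$$
The norm $\|Z\|$ is bounded outside an event of exponentially small probability, and it is bounded in $L^q$ for $q\le n$.

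Finally, suppose $\|A\|\le1/(2\kappa)$. Writing $\Sigma^{1/2}$ as a contour integral shows that the first and second derivatives of $R$ in $(A,U,Z)$ have spectral norm at most $C(1+\|Z\|)^C$ times the product of the spectral norms of the directions. The first derivative satisfies the same bound in Frobenius norm. We call these the *derivative bounds*.

**Lemma 1.** *Under (C2), for a matrix polynomial $R$ and $i\ne j$:*

*(a) $\|(\operatorname{tr}_pR)^\circ\|_q\le C\sqrt q/p$ and $E_A\operatorname{tr}_pR\to\varphi(R)$.*

*(b) $\|R_{ij}^\circ-R^{(0)}_{ij}\|_q\le C\eta_p\sqrt{q/p}$.*

*(c) $\|R_{ij}^\circ\|_q\le\{|R|_\varphi+o(1)\}\sqrt{q/p}$ and $pE_A(R^\circ_{ij})^2\to v(R)$.*

*(d) If $v(R)>0$, then $P(\pm R^{(0)}_{ij}>x\sqrt{v(R)}\,\delta_p)=N^{-x^2+o(1)}$, locally uniformly in $x>0$.*

*Proof.* The gradient of $\operatorname{tr}_pR$ is at most $C(1+\|Z\|)^Cp^{-1/2}$, and $E\|R-R^{(0)}\|\le C\eta_p$. This gives (a) by (7).

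Integrating the mixed derivative along $tA$, $0\le t\le1$, bounds the gradient of $R_{ij}-R^{(0)}_{ij}$ by $C\eta_p(1+\|Z\|)^C$. The law of $R^{(0)}$ is invariant under orthogonal conjugation, so $ER^{(0)}_{ij}=0$. This gives (b).

By the same invariance, $R^{(0)}_{ij}=\varrho V$. Here $V$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$, independent of
$$\varrho^2=(R^{(0)}R^{(0)\top})_{ii}-(R^{(0)}_{ii})^2.$$
Each diagonal entry has the same mean as the normalized trace. Hence (7) shows that $\varrho^2\to v(R)$ in $L^q$ and w.o.p. Now $EV^2=1/(p-1)$ and $\|V\|_q\le\sqrt{q/(p-1)}$, and $V$ has density proportional to $(1-t^2)^{(p-4)/2}$. These facts and (b) give (c) and (d). □

**Lemma 2.** *There are bounded functions $\psi$ and $\zeta$, with $|\zeta|\le\kappa$, such that for every polynomial $h$,*
$$\varphi(h(S)G)=\gamma\int h\psi\,dF,\qquad \varphi(h(S)\Omega)=\int h\zeta\,dF. \tag{8}$$
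*This function $\psi$ satisfies (3).*

*Proof.* Take $A=0$. Since $|\operatorname{tr}_p(h(S)G)|\le\|G\|\operatorname{tr}_p|h|(S)$, the first functional is bounded on $L^1(F)$. It therefore has a bounded density, and the same argument applies to $\Omega$. By polynomial approximation, $\operatorname{tr}_p(h(S)G)\to\gamma\int h\psi\,dF$ in probability for every continuous $h$.

Let $Q=(S-z)^{-1}$ with $\operatorname{Im}z>0$, and let $Q_l$ be the resolvent of $S-X_lX_l^\top/n$. Put $y_l=(1+X_l^\top Q_lX_l/n)^{-1}$, so that $|y_l|\le|z|/\operatorname{Im}z$. The Sherman–Morrison formula gives
$$\operatorname{tr}_p(GQ)=\frac1n\sum_l\Big\{\frac{X_l^\top\Omega Q_l\Omega X_l}p-\frac pn\,y_l\Big(\frac{X_l^\top\Omega Q_lX_l}p\Big)^2\Big\}-\operatorname{tr}_p(\Omega Q).$$
Given $U$ and $Q_l$, the two normalized quadratic forms have means $\operatorname{tr}_p(\Omega Q_l)$ and $\operatorname{tr}_pQ_l$. Their fluctuations are $O(p^{-1/2})$ in $L^4$. Replacing $Q_l$ by $Q$ in these traces costs $O(1/p)$. Also
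$$n^{-1}\sum_ly_l=1-n^{-1}\operatorname{tr}(SQ)\to1-\gamma-\gamma zm.$$
Thus $\operatorname{tr}_p(GQ)\to-\gamma m^2(1-\gamma-\gamma zm)$, which is (3). □

**Lemma 3.** *Let $h$ be a polynomial and put $\chi_{ij}(A)=E_Ah(S)_{ij}$ for $i\neq j$.*

*(a) Under (C2), if $t=o(1)$, then $\chi_{ij}(A+t\Delta)-\chi_{ij}(A)=t\{\int h\psi\,dF+o(1)\}$.*

*(b) Under (C2) and (C3), uniformly in $i\ne j$,*
$$\chi_{ij}(A)=a_{ij}\Big\{\int h\psi\,dF+o(1)\Big\}+o(\delta_p). \tag{9}$$

*(c) Under (C4), w.o.p. $A$ satisfies (9), and $\|A\|\le\eta_p$ for a deterministic $\eta_p\to0$.*

*Proof.* (a) The second derivative of $\chi_{ij}$ is bounded with respect to the spectral norm, so it suffices to compute the derivative at $A=0$. By differentiation of the likelihood and orthogonal invariance, this derivative is
$$nE_0[h(S)_{ij}G_{ij}]=\frac{np}{(p-1)(p+2)}E_0\big[\operatorname{tr}_p(h(S)G)-\operatorname{tr}_ph(S)\operatorname{tr}_pG\big].$$
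It tends to $\int h\psi\,dF$ by Lemma 1(a), (8) and $\varphi(G)=0$.

(b) By (a), we may set $a_{ij}=0$. Regard $\chi_{ij}$ as a function $\chi(x,y)$ of the remaining entries $x$ of row $i$ and $y$ of row $j$, with all other entries fixed. Changing the sign of coordinate $i$, or of coordinate $j$, shows that $\chi$ is odd in $x$ and odd in $y$. In particular $\chi(x,0)=\chi(0,y)=0$. The bound on the second derivative gives
$$|\nabla_x\chi(x,y)|\le C|y|,\qquad|\chi(x,y)|\le C|x||y|.$$
The last quantity is $o(\delta_p)$ by (C3).

(c) By Chernoff's bound, w.o.p. each row of $A$ has at most $k_p=2pN^{-\beta}+(\log p)^2$ nonzero entries. Each row then has length at most $l_p=\sqrt{rk_p}\,\delta_p$, which decays polynomially in $p$. Given such $(b_{ij})$, the matrix Rademacher inequality [20] gives $P(\|A\|>t)\le2p\exp(-t^2/2l_p^2)$. So we may take $\eta_p=l_p\log p$.

Set $a_{ij}=0$ again, and condition on everything in $A$ except the signs in $x$. We may assume the row bounds, and that deleting row and column $i$ leaves a matrix of norm at most $\eta_p$. On the ball $|x|\le l_p$, the function $\chi(x,y)+C|x|^2$ is convex and $C'l_p$-Lipschitz. As a function of the signs it is therefore $O(l_p\delta_p)$-Lipschitz.

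Talagrand's inequality [19] states that a convex $L$-Lipschitz function of independent signs deviates from a median by more than $t$ with probability at most $4e^{-ct^2/L^2}$. Here $|x|$ does not depend on the signs, and zero is a median of $\chi$ by oddness. Hence $|\chi|\le l_p\delta_p\log p=o(\delta_p)$ w.o.p. A union bound over pairs completes the proof. □

The next lemma is the main step.

**Lemma 4.** *For every $d$ and $\varepsilon>0$, there is a matrix polynomial $R$ with $|R|_\varphi\le\gamma\sqrt{\mathcal I-\mathcal I_d}+\varepsilon$ such that, under (C2),*
$$\Big\|E_A\big[G_{ij}-\gamma Y_d-\tfrac12(R_{ij}+R_{ji})^\circ\,\big|\,X\big]\Big\|_q=o(\sqrt{q/p}).$$

*Proof.* **Step 1: integration by parts.** For antisymmetric $\Theta$, let $\partial_\Theta$ denote the derivative along $U\mapsto e^{t\Theta}U$, with $X$ and $A$ fixed. Then
$$\partial_\Theta\Sigma=[\Theta,B],\qquad \partial_\Theta\mathcal L=\tfrac n2\langle\Theta,[G,B]\rangle.$$
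Let $(\Theta_a)$ be an orthonormal basis of the antisymmetric matrices. For a scalar polynomial $f$, write $f$ also for $f(S)$. Put $V=f[\Delta,G]f$, which is antisymmetric.

The conditional law of $U$ given $X$ has density proportional to $e^{\mathcal L}$ with respect to Haar measure. Invariance of Haar measure gives the Schwinger–Dyson identity (compare [5])
$$E_A[\Xi_f\mid X]=0,\qquad \Xi_f=\sum_a\langle\partial_{\Theta_a}V,\Theta_a\rangle+\frac n2\langle V,[G,B]\rangle. \tag{10}$$

**Step 2: computing $\Xi_f$.** The sum in (10) is the trace of the operator $\Theta\mapsto f[\Delta,\partial_\Theta G]f$ on antisymmetric matrices. By cyclicity, it equals the trace of $\Theta\mapsto[\Delta,\partial_{f\Theta f}G]$.

The matrix $G$ is equivariant under simultaneous conjugation of $\Sigma$ and $S$. Therefore
$$\partial_\Theta G=[\Theta,G]-\Omega[\Theta,S]\Omega-D_\Sigma G\big([\Theta,A]\big), \tag{11}$$
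where $D_\Sigma G$ is the derivative in $\Sigma$ at fixed $S$.

For any matrices $P$ and $Q$, we have $\sum_a\langle P\Theta_aQ,\Theta_a\rangle=\frac12\{\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}(PQ^\top)\}$. Since $\Delta$ has trace norm 2,
$$\frac2p\sum_a\langle[\Delta,P\Theta_aQ],\Theta_a\rangle=\operatorname{tr}_pQ\operatorname{tr}(\Delta P)-\operatorname{tr}_pP\operatorname{tr}(\Delta Q)+O\Big(\frac{\|P\|\|Q\|}p\Big).$$
Apply this to each term of (11), with $f\Theta f$ in place of $\Theta$. We obtain
$$\frac2p\,\Xi_f=\operatorname{tr}(\Delta T_f)+O\big(p^{-1}(1+\|Z\|)^C\big),$$
where
$$T_f=2\operatorname{tr}_p(fG)f-\operatorname{tr}_p(f)(fG+Gf)+(\Omega g_f+g_f\Omega)+T_f'+\frac np\big[f[G,B]f,\,G\big],$$
$$g_f=\operatorname{tr}_p(f\Omega)Sf-\operatorname{tr}_p(fS\Omega)f.$$
The first two terms of $T_f$ come from the first term of (11), and the terms with $g_f$ come from the second. The third gives $T_f'$, a finite sum of terms $\pm\operatorname{tr}_p(P)Q$ in which $P$ or $Q$ has a factor $A$. The last term of $T_f$ comes from the last term of (10).

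**Step 3: freezing the coefficients.** Sum over finitely many polynomials $f_1,\dots,f_J$, and put $\Xi=\sum_l\Xi_{f_l}$. Replace each normalized trace by its mean, which costs $O(\sqrt q/p)$ in $L^q$ by Lemma 1(a). Center both sides, using $E_A\Xi=0$. Then replace the deterministic coefficients by their limits, which costs $o(\sqrt{q/p})$ by Lemma 1(c). The result is
$$\big\|2p^{-1}\Xi-(T_{ij}+T_{ji})^\circ\big\|_q=o(\sqrt{q/p}) \tag{12}$$
for a fixed matrix polynomial $T$.

To describe $T$, put $k(x,y)=\sum_lf_l(x)f_l(y)$ and define
$$k_0(x)=\int k(x,y)\,dF(y),\qquad k_1(x)=\int k(x,y)\psi(y)\,dF(y),$$
$$k_2(x)=\int k(x,y)(x-y)\zeta(y)\,dF(y).$$
Let $C_k=\sum_lf_l[G,B]f_l$. By (8), with $k_0,k_1,k_2$ evaluated at $S$,
$$T=2\gamma k_1-(k_0G+Gk_0)+(\Omega k_2+k_2\Omega)+\gamma^{-1}[C_k,G]+T',\qquad|T'|_\varphi=0.$$
Take $R=T/2+G-\gamma\psi_d(S)$. Then (10) and (12) give the asserted conditional estimate. It remains to bound $|R|_\varphi$.

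**Step 4: choosing the kernel.** At $A=0$ we have $[G,B]=[\Omega,S]$. Let $(x_a,u_a)$ be the eigenvalues and eigenvectors of $S^{(0)}$. Consider the expectation of the measure that puts mass $p^{-1}(u_a^\top B^{-1}u_b)^2$ at $(x_a,x_b)$. Its moments converge, and its marginals are at most $\kappa^2$ times the expected spectral distribution. It therefore converges to a finite, compactly supported measure $\nu$, and
$$|C_k|_\varphi^2=\iint k(x,y)^2(x-y)^2\,d\nu(x,y).$$
Multiplication by $G$ or $\Omega$ is bounded for $|\cdot|_\varphi$. Hence
$$|R|_\varphi\le\gamma\sqrt{\mathcal I-\mathcal I_d}+C\,\mathcal E(k),$$
where $C$ does not depend on $k$ and
$$\mathcal E(k)=\|k_0-1\|_{L^2(F)}+\|k_1-\psi\|_{L^2(F)}+\|k_2\|_{L^2(F)}+\Big\{\iint k^2(x-y)^2d\nu\Big\}^{1/2}.$$
This expression makes sense for any bounded kernel. We first make it small with step functions.

Partition an interval containing the support of $F$ into intervals $\mathcal J$ of length $w$. Keep those with $F(\mathcal J)\ge\varepsilon'w$. The discarded intervals have total mass at most $C\varepsilon'$. For each retained interval, use $f=1_{\mathcal J}/\sqrt{F(\mathcal J)}$. The four terms of $\mathcal E(k)$ are then bounded as follows.

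- We have $k_0=1$ on retained intervals, so the first term is at most $C\sqrt{\varepsilon'}$.
- On a retained interval, $k_1$ is the $F$-average of $\psi$. Interval averages converge to $\psi$ in $L^2(F)$ as $w\to0$, by density of continuous functions. The second term thus has upper limit at most $C\sqrt{\varepsilon'}$.
- We have $|k_2|\le\kappa w$.
- We have $|k(x,y)(x-y)|\le1/\varepsilon'$, and this product vanishes unless $0<|x-y|\le w$. The last term is at most $\nu\{0<|x-y|\le w\}^{1/2}/\varepsilon'$. It tends to zero as $w\to0$, because these sets decrease to the empty set.

Choosing first $\varepsilon'$ and then $w$ makes $\mathcal E(k)$ as small as we wish. On a compact interval, each of the finitely many step functions is a bounded pointwise limit of polynomials. By dominated convergence, $\mathcal E(k)$ remains small for suitable polynomials $f_l$. □

For the last lemma, define the standardized statistic and its noise by
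$$W_{ij}=\frac{\hat{\mathcal I}_d^{1/2}\hat a_{ij}}{\delta_p},\qquad \xi_{ij}=\frac{\psi_d(S^{(0)})_{ij}}{\mathcal I_d^{1/2}\delta_p}.$$
The array $\xi$ depends only on $(U,Z)$, so it is independent of $A$. By Lemma 1(d),
$$P(\pm\xi_{ij}>x)=N^{-x^2+o(1)}. \tag{13}$$

**Lemma 5.** *(a) Under (C2)–(C3), or under (C4), w.o.p. and uniformly over pairs,*
$$W_{ij}=\{1+o(1)\}\mathcal I_d^{1/2}a_{ij}/\delta_p+\xi_{ij}+o(1).$$

*(b) Assume (C4) and let $0<x<x'<1$. With probability tending to one, at least $N^{1-x'^2}/2$ pairs outside $\mathcal T$ have $|\xi_{ij}|>x$. If $x'^2<1-\beta$, then also at least $N^{1-\beta-x'^2}/4$ pairs in $\mathcal T$ have $-x'<\omega_{ij}\xi_{ij}<-x$.*

*Proof.* (a) With the true coefficients $c_k\mathcal I_d^{-1/2}$, the claim follows from Lemma 1(b), Lemma 3 and $\int\psi_d\psi\,dF=\mathcal I_d$. By Lemma 1(a), the estimated coefficients differ from these by $o(1)$ w.o.p. Each $(S^k)_{ij}$ has mean $O(|a_{ij}|+\delta_p)$, and its centered part is $O(\delta_p)$ in $L^{\log p}$. So the substitution changes only the stated error terms.

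(b) Let $Y=\{\sum_{i<j}(|\xi_{ij}|-x)_+^2\}^{1/2}$. By (13), $EY^2\ge N^{1-x^2-o(1)}$. The Frobenius derivative bound and (7) give $\operatorname{Var}Y\le C/(p\delta_p^2)\to0$. Thus $Y^2\ge N^{1-x^2-o(1)}$ with probability tending to one. Also $\max|\xi_{ij}|\le2$ with probability tending to one, so at least $N^{1-x^2-o(1)}$ pairs have $|\xi_{ij}|>x$.

The expected number of pairs with $|\xi_{ij}|\ge x'$ is $N^{1-x'^2+o(1)}$. Hence, with probability tending to one, at least $N^{1-x'^2}$ pairs have $x<|\xi_{ij}|<x'$. Given $\xi$, each such pair lies outside $\mathcal T$ with probability $1-N^{-\beta}$. It lies in $\mathcal T$ with $\omega_{ij}\xi_{ij}<0$ with probability $N^{-\beta}/2$. These outcomes are independent across pairs, and Chebyshev's inequality completes the proof. □

**Proof of Proposition 1.** Lemma 2 gives existence, and a finite signed measure is determined by its Stieltjes transform. Stieltjes inversion gives $\psi\,m_2=\operatorname{Im}\{\gamma xm^3-(1-\gamma)m^2\}$ on $(0,\infty)$, which is (4). The right side of (3) is $O(z^{-2})$ at infinity, so $\int\psi\,dF=0$. □

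**Proof of Theorem 1.** Differentiating under the Haar integral gives $\ell=nE_A[G_{ij}\mid X]$. Apply Lemma 4, conditional Jensen and Lemma 1(c), and use $n\gamma/p\to1$. This yields
$$\|\ell-pY_d\|_q\le\{\sqrt{\mathcal I-\mathcal I_d}+\varepsilon/\gamma+o(1)\}\sqrt{qp}$$
for every $\varepsilon>0$, which proves the first bound. Since $pE_AY_d^2\to\mathcal I_d$, taking $q=2$ and then letting $d\to\infty$ gives $E_A\ell^2/p\to\mathcal I$.

For the second statement, let $|t|\le L\delta_p$ and put
$$r_t=\Lambda'(t)-p\{\psi_d(S)_{ij}-E_{A+t\Delta}\psi_d(S)_{ij}\}.$$
The first statement controls $r_t$ under $P_{A+t\Delta}$. We transfer the bound to $P_A$. Given $U$, the Gaussian likelihood ratio of $\Sigma$ to $\Sigma+t\Delta$ has second moment
$$\det\big\{I-t^2((\Sigma+t\Delta)^{-1}\Delta)^2\big\}^{-n/2}\le e^{Cnt^2}\le p^{C'L^2}.$$
By Jensen's inequality, the same bound holds after $U$ is integrated out. For $q=\log p$, Cauchy–Schwarz then gives
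$$\|r_t\|_{L^q(P_A)}\le e^{C'L^2/2}\|r_t\|_{L^{2q}(P_{A+t\Delta})}.$$
By Lemma 3(a),
$$\Lambda(\theta)-p\theta Y_d+\tfrac12p\,\mathcal I_d\theta^2=\int_0^\theta r_t\,dt+o(p\theta^2).$$
The $L^q(P_A)$ norm of the right side is at most $\{C_L\sqrt{\mathcal I-\mathcal I_d}+o(1)\}\log N$, with $C_L$ independent of $d$. Markov's inequality with $q=\log p$ proves the claim for large $d$. □

**Proof of Theorem 2.** By (13) and union bounds, with probability tending to one,
$$\max_{i<j}|\xi_{ij}|\le1+\frac\varepsilon2,\qquad\max_{(i,j)\in\mathcal T}|\xi_{ij}|\le\sqrt{\frac{\log s}{\log N}}+\frac\varepsilon2.$$
Lemma 5(a) then shows that $|W_{ij}|>1+\varepsilon$ exactly on $\mathcal T$. □

**Proof of Theorem 3.** Put $u=r\mathcal I_d$, and write $e$ for a pair $(i,j)$.

*Upper bounds.* By Lemma 5(a), $W_e=\sqrt u\,\omega_eb_e+\xi_e+o(1)$ w.o.p. Hence (13) gives
$$E|\widehat{\mathcal T}_d(\lambda)\triangle\mathcal T|\le N^{1-\lambda^2+o(1)}+N^{1-\beta-(\sqrt u-\lambda)_+^2+o(1)}.$$
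At $\lambda=\lambda(u)$ both exponents equal $\Phi(u)$. Letting $d\to\infty$ gives the upper bound on the optimal risk. If $r\mathcal I>u^*$, then both exponents are negative at $\lambda=1+\varepsilon$ for large $d$ and small $\varepsilon$. This gives exact recovery.

*Posterior odds.* For the lower bounds, reveal all the signs $\omega_e$ to the estimator. Fix $\varepsilon\in(0,1)$ and put
$$x=\frac{(u-\beta)_++3\varepsilon}{2\sqrt u}.$$
Since $r\mathcal I_1\le u\le r\mathcal I$, we can fix $K$ so that $K>x^2+2$ for every $d$. Take $d$ large enough for Theorem 1(2), with this $K$ and $L=\sqrt r$.

For $e\in\mathcal T$, let $A^e$ be $A$ with that entry removed. The posterior odds of $A^e$ against $A$ are
$$O_e=(N^\beta-1)\frac{dP_{A^e}}{dP_A}(X).$$
By Lemma 3(c), we may apply Theorem 1(2) conditionally on $A$, with $\theta=-\sqrt r\,\omega_e\delta_p$. Together with Lemma 1(b), it gives
$$\frac{\log O_e}{\log N}\ge\beta-u-2\sqrt u\,\omega_e\xi_e-2\varepsilon, \tag{14}$$
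except with probability at most $2N^{-K}$ given $b_e=1$. If (14) holds and $\omega_e\xi_e<-x$, then $O_e>1$.

*Hamming risk.* To estimate $b_e$, reveal also all the other indicators. The Bayes rule errs whenever $b_e=1$ and $O_e>1$. By (13), every rule therefore errs at $e$ with probability at least
$$N^{-\beta}\{N^{-x^2+o(1)}-2N^{-K}\}.$$
Summing over $e$ gives a risk of at least $N^{1-\beta-x^2+o(1)}$. As $\varepsilon\to0$ and $d\to\infty$, the exponent tends to $\Phi(r\mathcal I)$.

*Exact recovery.* If $r\mathcal I<u^*$, then $x^2<1-\beta$ for small $\varepsilon$, uniformly in $d$. By Lemma 5(b), with probability tending to one some $e\in\mathcal T$ has $\omega_e\xi_e<-x$. By a union bound, (14) holds for all $e\in\mathcal T$ with probability tending to one. On these events the true support is not a posterior mode. A posterior mode maximizes the probability of exact recovery, so that probability tends to zero for every estimator. □

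**Proof of Corollary 1.** Take $d=1$, so that $W_{ij}$ is a common positive multiple of $s_{ij}$. Put $u=r\mathcal I_1$, $\lambda=\lambda(u)$ and $x=(\sqrt u-\lambda)_+$. Then
$$1-\lambda^2=1-\beta-x^2=\Phi(u)>0,\qquad 0<\sqrt u-x\le\lambda.$$
For small $c>0$, Lemma 5 gives two groups of pairs with probability tending to one:

- at least $N^{1-(\lambda+3c)^2}/2$ pairs outside $\mathcal T$ with $|W_{ij}|/\hat w_{ij}>\lambda+c$;
- at least $N^{1-\beta-(x+3c)^2}/4$ pairs in $\mathcal T$ with $|W_{ij}|/\hat w_{ij}<\lambda-c$.

Any threshold misclassifies the whole of at least one group. Taking $c$ small enough proves the claim. □

**Proof of Proposition 2.** Take $A=0$, so that $G=\Omega^{1/2}(ZZ^\top-I)\Omega^{1/2}$.

(1) Gaussian fourth moments give $|G|_\varphi^2=\gamma(\int t^{-1}dH)^2$. By (8) and Cauchy–Schwarz, $\gamma\mathcal I_d\le\mathcal I_d^{1/2}|G|_\varphi$. Let $d\to\infty$. For a point mass the upper and lower bounds coincide.

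(2) Suppose $\mathcal I=\mathcal I_1$. Then $\psi(x)=(x-\mu)/v$ with $v=1/\mathcal I_1$, and (3) becomes
$$v\{\gamma zm^3-(1-\gamma)m^2\}=1+(z-\mu)m.$$
Put $w=z/(1-\gamma-\gamma zm)$ and $g(w)=\int(t-w)^{-1}dH(t)$. Equation (2) gives $zm=wg$ and $z=w(1-\gamma-\gamma wg)$. Substitution yields
$$(v-\gamma w^2)g^2+\{(1-2\gamma)w-\mu\}g+1-\gamma=0.$$
This holds for large $w$, and hence on the upper half-plane by analytic continuation. Multiply by $(t-w)^2$ and let $w$ approach an atom $t$ vertically. We obtain $(v-\gamma t^2)H(\{t\})^2=0$. Since $t>0$, there is at most one atom.

(3) The constant $\mathcal I$ depends only on $(\gamma,H)$, so we may let every eigenvalue of $B$ be one of the $t_k$. Let $\Pi_k$ be the spectral projections of $B$. For small $\gamma$, with probability tending to one, $\|S-B\|+\|G\|=O(\sqrt\gamma)$. The spectral projection $\Pi_k'$ of $S$ near $t_k$ then satisfies $\|\Pi_k'-\Pi_k\|=O(\sqrt\gamma)$.

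Since $(B-t_k)\Pi_k=0$, we have $\Pi_k'(B-t_k)\Pi_k'=O(\gamma)$. Also $\Pi_kG\Pi_k=t_k^{-2}\Pi_k(S-B)\Pi_k$. Let $h$ be continuous, with $h(x)=(x-t_k)/t_k^2$ near each $t_k$. It follows that the three matrices
$$\sum_k\Pi_k'G\Pi_k',\qquad\sum_k\Pi_kG\Pi_k,\qquad h(S)$$
differ by $O(\gamma)$ in spectral norm. The first has the same trace as $G$ against every function of $S$. So (8) gives $|\gamma\psi-h|=O(\gamma)$ $F$-almost everywhere.

Finally, $\Pi_kG\Pi_k=t_k^{-1}\Pi_k(ZZ^\top-I)\Pi_k$, and the normalized trace of its square tends to $\gamma w_k^2/t_k^2$. Hence
$$\gamma\sqrt{\mathcal I}=\Big(\gamma\sum_kw_k^2/t_k^2\Big)^{1/2}+O(\gamma),$$
which is the stated expansion. With at least two atoms, $\mathcal I_1\le1/\sigma_H^2$ stays bounded. □
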